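\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LOT}{\overline{\mathrm{OPT}}}

\begin{document}

\title{Opinion-aware Influence Maximization under Linear Thresholds on Acyclic Networks: $1-1/e-\varepsilon$ with an Expected Budget and $1/2$ with a Hard Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Opinion-aware influence maximization (OIM) asks for $k$ seeds that maximize the number of positive users reached minus the number of negative users reached.
This objective can be negative and is neither monotone nor submodular, and the existing guarantee for it depends on the data.
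We give constant approximation ratios for the difference itself, for arbitrary opinions, under the linear threshold model on acyclic networks.
If the budget must hold in expectation, the ratio is $1-1/e-\varepsilon$, which is the classical guarantee for networks with no negative users.
The same factor is obtained deterministically when seeds have prices instead of a budget.
If the budget must always hold, a randomized algorithm achieves $1/2$, and this is optimal under the Small Set Expansion Hypothesis.
The ratio $1/2$ also holds for the voter model with stubborn seeds on networks with cycles, provided that its reverse walk terminates.
Neither restriction on the threshold result can simply be dropped: OIM is NP-hard to approximate within any constant under independent cascades on acyclic networks, and under linear thresholds once cycles of length two are allowed.
\end{abstract}

\section{Introduction}
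\label{sec:intro}

Influence maximization (IM) chooses a few users of a social network from whom information will spread as widely as possible.
Kempe \emph{et al.}~\cite{KKT} showed that the spread is monotone and submodular under the independent cascade (IC) and linear threshold (LT) models, so that greedy selection has ratio $1-1/e-\varepsilon$.
However, exposure is not always welcome.
A studio promoting a horror film gains from reaching viewers who will recommend it and loses from reaching viewers who will warn others away.

Wang and Wang~\cite{WW} formalized this as opinion-aware influence maximization (OIM).
Each user has a positive, neutral, or negative opinion of the item, predicted from past ratings, and the objective is the positive spread minus the negative spread.
They noted that earlier OIM methods, most of them designed for the LT model, are heuristics, and they gave a sandwich algorithm for the IC model with a data-dependent factor.
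This leaves open whether OIM has a guarantee like that of IM under any standard diffusion model.
The difficulty is cancellation.
The two spreads may be large and nearly equal, so approximating each of them says nothing about their difference.

In this work, we obtain such guarantees for the LT model on acyclic networks.
We avoid cancellation by constructing random seed sets that scale the activation probability of \emph{every} user by the \emph{same} factor, relative to a linear relaxation.
A simple relaxation gives the factor $1/2$.
To reach $1-1/e$, we use a relaxation that describes the whole distribution of each user's activation probability, and we round it by a reflection procedure.
The resulting seed set has the right size on average, but its size may fluctuate.
Our lower bound shows that, under the Small Set Expansion Hypothesis (SSEH), this fluctuation is necessary.
Our contributions are the following.
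\begin{itemize}
\item We show that OIM is NP-hard to approximate within any constant under IC on acyclic networks, and under LT on networks whose cycles have length two. (Section~\ref{sec:def})
\item For LT on acyclic networks, we achieve $1-1/e-\varepsilon$ with $k$ seeds in expectation, and $1-e^{-\beta}-\varepsilon$ with $\beta k$. We also give a deterministic version with seed prices. (Section~\ref{subsec:expected})
\item For the same model, and for the voter model with a terminating reverse walk, we achieve $1/2$ in expectation with at most $k$ seeds, and $K/(K+k)$ with at most $K$. (Section~\ref{subsec:hard})
\item Under SSEH, we prove that $K/(K+k)$ is optimal whenever $K/k$ is a fixed positive integer. (Section~\ref{sec:lower})
\end{itemize}

\section{Related Work}
\label{sec:literature}

We review \emph{influence maximization}, \emph{opinion-aware influence maximization}, and the techniques that we borrow.

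\smallskip\noindent\textbf{Influence Maximization:}
Chen \emph{et al.}~\cite{CYZ} observed that LT activation probabilities satisfy a linear recursion on acyclic networks, and built a scalable heuristic on this fact.
Liu and Tao~\cite{LiuTao} proved that IM under LT remains APX-hard on such networks.
The selection of stubborn agents in voter and averaging dynamics was studied in~\cite{Yildiz,GTT} through absorbing random walks.
In all of these works, reaching a user never lowers the objective.

\smallskip\noindent\textbf{Opinion-aware Influence Maximization:}
The models in~\cite{ICN,LTN} let negative opinions arise during diffusion, but they count only the positive users, which keeps the objective submodular.
Net-opinion objectives appear in~\cite{ZDT,GAR,LKY,WW}.
General differences of submodular functions admit no multiplicative approximation~\cite{IB}.
If $f$ is monotone submodular and $g$ is nonnegative and \emph{modular}, one can nearly attain $(1-1/e)f(S)-g(S)$ for every feasible $S$~\cite{SVW,HFWK}, but this quantity can be negative when $f(S)-g(S)$ is large.
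We know of no published constant ratio for the net objective under LT on acyclic networks.

\smallskip\noindent\textbf{Techniques:}
Lemma~\ref{lm:charge} rests on the classical representation of hitting probabilities by equilibrium charges~\cite{KSK}.
Sorting local distributions along a common quantile is how linear programs solve submodular valued constraint problems~\cite{TZ,Bach}.
Here the sorted vectors are not feasible, and we repair them by a discrete form of the reflection map of Harrison and Reiman~\cite{HR}.
The calibration behind the factor $1/2$ follows an idea of Alaei~\cite{Alaei}.
Hiding a vertex in a random tuple, as in Section~\ref{sec:lower}, is due to Raghavendra and Steurer~\cite{RS}.

\section{Problem Formulation}
\label{sec:def}

A network is a directed graph $G=(V,E,w)$ on $n$ users with nonnegative rational edge weights.
As in~\cite{WW}, each user $u$ has a known opinion $o_u\in\{-1,0,1\}$, which does not affect the diffusion.
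Let $h_S(u)$ be the probability that the seed set $S$ activates $u$.
The objective is
\[
F(S)=\sum_{u\in V}o_u\,h_S(u).
\]

\begin{definition}[OIM]
Let $k\ge1$ be an integer.
With a \emph{hard budget}, the optimum $\OPT$ is the maximum of $F(S)$ over sets with $|S|\le k$.
With an \emph{expected budget}, the optimum $\LOT$ is the maximum of $\E F(S)$ over random sets with $\E|S|\le k$.
Clearly $\LOT\ge\OPT\ge0$.
\end{definition}

Under IC, each edge is live independently with probability equal to its weight, and a user is activated if a live path leads to it from $S$.
Under LT, the weights entering each user sum to at most $1$.
A user becomes active when the weight of its active in-neighbors reaches a threshold drawn uniformly from $[0,1]$.

Put $P_{vu}=w(u,v)$.
The \emph{reverse walk} moves from $v$ to $u$ with probability $P_{vu}$ and stops with the remaining probability.
By the live-edge theorem of~\cite{KKT}, $h_S(v)$ under LT is the probability that the walk from $v$ visits $S$ before it stops or repeats a user.
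On an acyclic network it never repeats a user, so
\begin{equation}\label{eq:h}
h_S(v)=1\ \ (v\in S),\qquad h_S(v)=(Ph_S)(v)\ \ (v\notin S).
\end{equation}

In the \emph{voter model with stubborn seeds}, the seeds are always active and the other users start inactive.
In each round, every non-seed $v$ copies the state of $u$ with probability $P_{vu}$ and otherwise becomes inactive.
Here $h_S(v)$ denotes the limiting probability that $v$ is active.
Tracing the copies backward in time shows that this is the probability that the reverse walk ever visits $S$.
Thus \eqref{eq:h} holds even if there are cycles.
For this model we assume that the walk stops with probability $1$ from every user.

A \emph{follower} of $v$ is a user whose only edge is an edge of weight $1$ from $v$.

\begin{example}
Let $k\ge3$, and let a neutral hub have $k$ positive and $k-2$ negative followers.
Greedy selection takes the hub, gains $2$, and can gain nothing more.
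Seeding the positive followers instead gives $k$.
Once the hub is seeded, the marginal value of a positive follower falls from $1$ to $0$, and that of a negative follower rises from $-1$ to $0$.
So $F$ is not monotone, submodular, or supermodular, even on a star.
\end{example}

\noindent\textbf{Hardness of OIM:}
The next statement explains our choice of model.
In particular, the IC setting of~\cite{WW} has no constant ratio unless $\mathrm{P}=\mathrm{NP}$.

\begin{proposition}\label{pr:hard}
Both $\OPT$ and $\LOT$ are NP-hard to approximate within any constant (i) under IC on acyclic networks, and (ii) under LT on networks whose only cycles have length two.
\end{proposition}
\begin{proof}
Take a graph on $[N]$ with independence number $\alpha$, which is NP-hard to approximate within $N^{1-\varepsilon}$~\cite{Zuckerman}.
If $m(X)$ counts the edges inside $X$, then $\max_X(|X|-m(X))=\alpha$.
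The vertices become neutral users and $k=N$.
In both cases we show that $N(\alpha-1)\le\OPT\le\LOT\le N(\alpha+2)$.
The non-neutral users will have no outgoing edges, so seeding them adds at most $N$ in expectation.
Below we consider only neutral seeds.

(i) Give each vertex $N$ positive followers.
For each edge $ab$, add $N$ negative followers of $a$, $N$ negative followers of $b$, and $N$ positive users with edges of weight $1$ from both $a$ and $b$.
Then $F(X)=N(|X|-m(X))$ for $X\subseteq[N]$.

(ii) Let $\gamma=N^{-3}$.
For each edge $ab$ with $a<b$, add a neutral user $u=u_{ab}$ with $w(a,u)=w(b,u)=1/2$ and $w(u,b)=\gamma$.
The only cycles are the pairs $b,u_{ab}$.
Write $h=h_S$ and
\[
\Psi_{ab}=h(a)+\tfrac{2}{\gamma}\big(2h(u_{ab})-h(a)-h(b)\big).
\]
By attaching polynomially many positive and negative followers, we make $F(S)=N(\sum_a h(a)-\sum_{ab}\Psi_{ab})$.

Suppose $u\notin S$.
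Let $h'$ be the probability that the walk from $b$ reaches $S$ without repeating a user or entering $u$.
The walk from $a$ meets neither $u$ nor $b$.
Hence $2h(u)=h(a)+h'$ and $h(b)=h'+\one[b\notin S]\,\gamma h(a)/2$, which gives $\Psi_{ab}=\one[b\in S]\,h(a)$.
If $u\in S$, then $\Psi_{ab}\ge h(a)$.
So $\Psi_{ab}\ge\one[a,b\in S]$ always.
Also $h(a)\le N^{-2}$ for every vertex $a\notin S$.
Therefore $F(S)\le N(\alpha+1)$, and a maximum independent set has value at least $N(\alpha-1)$.
\end{proof}

\section{Our Algorithms}
\label{sec:alg}

Section~\ref{subsec:ie} rewrites the objective as a linear function of one quantity per seed.
Sections~\ref{subsec:expected} and~\ref{subsec:hard} select seeds under the two kinds of budget.
Inequalities between vectors are coordinatewise.

\subsection{Opinion-aware Influence Computation}
\label{subsec:ie}

Assume \eqref{eq:h} and that the reverse walk terminates.
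Define
\[
T=(I-P)^{-1}=\sum_{j\ge0}P^j,\quad c=T^{\top}o,\quad d_S=(I-P)h_S .
\]
We call $d_S$ the \emph{charge} of $S$.
It vanishes outside $S$.
At $v\in S$ it equals $1-(Ph_S)(v)\ge0$, the probability that the walk from $v$ meets no seed after its start.

\begin{lemma}\label{lm:charge}
For every seed set $S$:
\begin{enumerate}
\item[(a)] $h_S=Td_S$ and $F(S)=c^{\top}d_S$.
\item[(b)] Deleting all seeds with $c_v\le0$ does not decrease $F$.
\item[(c)] $T_{vv}\,d_S(v)\le1$ for all $v$, and $T_{vv}\,d_{S\cup\{v\}}(v)\ge1-h_S(v)$ for $v\notin S$.
\item[(d)] If $G$ is acyclic, then $F(\{v\})=c_v$ and $T\one\le n\one$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from the definitions.
Since $h_S$ increases with $S$, the charge of a seed can only rise when other seeds are deleted.
This gives (b).
For (c), first $1\ge h_S(v)\ge T_{vv}d_S(v)$.
Next, $1-h_S(v)$ is the $v$-th coordinate of $T(d_{S\cup\{v\}}-d_S)$, and $d_{S\cup\{v\}}-d_S$ is nonpositive outside $v$.
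For (d), the walk never returns to a user.
So $d_{\{v\}}(v)=1$, and the expected number of visits $(T\one)(v)$ is at most $n$.
\end{proof}

On an acyclic network, fractional charges can be realized by independent seeding.

\begin{lemma}\label{lm:indep}
Let $G$ be acyclic, let $h<\one$, and suppose $d=(I-P)h\ge0$.
Put each $v$ in $R$ independently with probability
\begin{equation}\label{eq:z}
z_v=\frac{d(v)}{1-h(v)+d(v)}.
\end{equation}
Then $\E h_R=h$ and $\E d_R=d$.
Moreover, $z_v\le\ln\big(1+\frac{d(v)}{1-h(v)}\big)$.
\end{lemma}
\begin{proof}
By acyclicity, $(Ph_R)(v)$ is independent of the event $v\in R$.
So \eqref{eq:h} gives
\begin{equation}\label{eq:rec}
\E h_R(v)=(P\,\E h_R)(v)+z_v\big(1-(P\,\E h_R)(v)\big).
\end{equation}
Since $1-(Ph)(v)=1-h(v)+d(v)$, induction in topological order gives $\E h_R=h$.
The last claim is the inequality $x/(1+x)\le\ln(1+x)$.
\end{proof}

\subsection{Seed Selection with an Expected Budget}
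\label{subsec:expected}

Throughout this subsection $G$ is acyclic.
Let $U=\{v:c_v>0\}$, and let $\Gamma=\{0,\delta,2\delta,\ldots,1\}$ be a grid.

For a random seed set $S$, user $v$ has a random \emph{input} $(Ph_S)(v)$ and a random \emph{output} $h_S(v)$.
The output is $1$ if $v$ is a seed and equals the input otherwise.
Our relaxation keeps only the distributions of these numbers, one user at a time.
For $a\in\Gamma$, the variable $x_v(a)\ge0$ stands for the probability that $v$ has input $a$ and is a seed.
The variable $y_v(a)\ge0$ stands for the probability that $v$ has input $a$ and is not a seed.
We require $\sum_a(x_v(a)+y_v(a))=1$, and $x_v=0$ for $v\notin U$.

Let the pair $(A_v,B_v)$ equal $(a,1)$ with probability $x_v(a)$ and $(a,a)$ with probability $y_v(a)$.
Put
\[
s_v=\sum_{a}x_v(a),\qquad \Delta_v=\E B_v-\E A_v .
\]
Two families of constraints link each user to its in-neighbors.
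The first compares means:
\begin{equation}\label{eq:mean}
\E A_v\ge\sum_u P_{vu}\,\E B_u-\delta .
\end{equation}
The second says that the upper tail of an input must be supplied by the outputs of the in-neighbors.
For each $v$ and each $t\in\Gamma$, introduce a new variable $\theta\in[0,1]$.
For each in-neighbor $u$, also introduce new variables $0\le\nu_u(a)\le\Pr[B_u=a]$ with $\sum_a\nu_u(a)=\theta$.
We require
\begin{equation}\label{eq:tail}
\E(A_v-t)_+\le\sum_uP_{vu}\sum_{a}a\,\nu_u(a)-t\theta+\delta .
\end{equation}
All these constraints are linear.
Call the resulting polytope $\mathcal{L}$.
We solve
\begin{equation}\label{eq:lp}
\max\ c^{\top}\Delta\quad\text{over }\mathcal{L},\text{ subject to }\sum_v s_v\le k .
\end{equation}

To round a point of $\mathcal{L}$, let $A_v^{\downarrow}$ and $B_v^{\downarrow}$ be the nonincreasing right-continuous step functions on $[0,1)$ that have the distributions of $A_v$ and $B_v$.
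Split $[0,1)$ into $m\le2n|\Gamma|$ consecutive intervals, of lengths $\omega_1,\ldots,\omega_m>0$, on which all these functions are constant.
Let $a^i,b^i\in\Gamma^V$ be their values on the $i$-th interval, which we call \emph{scenario} $i$.
Then $a^1\ge\cdots\ge a^m$.
Also $b^i\ge a^i$, because $B_v\ge A_v$.

Fix $\lambda\in[0,1)$.
We would like scenario $i$ to have the activation vector $\lambda b^i$.
This may be impossible, since $b^i\ge Pb^i$ can fail.
We therefore track only the cumulative targets
\begin{equation}\label{eq:H}
H^j=\lambda\sum_{i\le j}\omega_i b^i-2\delta\,T\one\qquad(0\le j\le m).
\end{equation}
A user is given charge only when it would otherwise fall behind its target.
Any excess activation that it receives is credited against later scenarios.
Algorithm~\ref{alg:reflect} lists the steps.

\begin{algorithm}[t]
\footnotesize
\caption{\textsc{ReflectAndRound}}
\label{alg:reflect}
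\begin{algorithmic}[1]
\REQUIRE Acyclic network $G$, opinions $o$, budget $k$, parameters $\beta,\varepsilon>0$
\ENSURE A random seed set $R$
\STATE Set $\delta\gets1/\lceil6n^2/\varepsilon\rceil$
\STATE Choose a rational $\lambda\ge0$ in $[1-e^{-\beta}-\varepsilon/2,\ 1-e^{-\beta}]$
\STATE Solve \eqref{eq:lp}
\STATE Compute the scenarios and the targets \eqref{eq:H}, and set $L^0\gets0$\label{ln:first}
\FOR{$j=1$ to $m$}
\FOR{$v\in V$ in topological order}
\STATE $h^j(v)\gets\max\{(Ph^j)(v),\ (H^j(v)-L^{j-1}(v))/\omega_j\}$\label{ln:reflect}
\ENDFOR
\STATE $L^j\gets L^{j-1}+\omega_jh^j$ and $d^j\gets(I-P)h^j$
\ENDFOR
\STATE Draw a scenario $j$ with probability $\omega_j$
\STATE \textbf{return} $R$ drawn by \eqref{eq:z} from $h^j$ and $d^j$\label{ln:last}
\end{algorithmic}
\end{algorithm}

\smallskip\noindent\textbf{Theoretical Analysis:}
We first check that $\mathcal{L}$ is a relaxation.

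\begin{lemma}\label{lm:relax}
For every $S\subseteq U$, some point of $\mathcal{L}$ has $s=\one_S$ and $\Delta\ge d_S$.
Consequently the value of \eqref{eq:lp} is at least $\LOT$.
\end{lemma}
\begin{proof}
Let $a_v$ be $(Ph_S)(v)$ rounded down to $\Gamma$.
Set $x_v(a_v)=1$ for $v\in S$ and $y_v(a_v)=1$ otherwise.
Then $B_v$ is a constant $b_v$, and $h_S-\delta\one\le b\le h_S$.
Both $a$ and $Pb$ lie between $Ph_S-\delta\one$ and $Ph_S$, so $|a_v-(Pb)_v|\le\delta$.
This gives \eqref{eq:mean}.
It also gives \eqref{eq:tail}, with $\theta=1$ if $a_v>t$ and $\theta=0$ otherwise.
For $v\in S$ we have $\Delta_v=1-a_v\ge d_S(v)$, and $\Delta$ vanishes outside $S$.
Hence $c^{\top}\Delta\ge F(S)$.
The last claim follows from Lemma~\ref{lm:charge}(b) and the convexity of $\mathcal{L}$.
\end{proof}

Next, the sorted scenarios are consistent on every prefix.

\begin{lemma}\label{lm:prefix}
For any point of $\mathcal{L}$, put $D^j=\lambda\sum_{i\le j}\omega_i(b^i-a^i)$.
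Then $0=D^0\le\cdots\le D^m=\lambda\Delta$, and
\[
(I-P)H^j\le D^j\ \text{ for all }j,\qquad (I-P)H^m\ge D^m-3\delta\one .
\]
\end{lemma}
\begin{proof}
The first claim follows from $b^i\ge a^i$.
Fix $v$ and let $Z=\sum_uP_{vu}B_u^{\downarrow}$, a nonincreasing function with values in $[0,1]$.
In \eqref{eq:tail} we have $\sum_aa\,\nu_u(a)\le\int_0^{\theta}B_u^{\downarrow}$.
So for every $t\in\Gamma$,
\[
\E(A_v-t)_+\le\int_0^{\theta}(Z-t)+\delta\le\int_0^1(Z-t)_++\delta .
\]
For $j\ge1$, let $\tau=\omega_1+\cdots+\omega_j$.
Let $t^*$ be the value of $Z$ in scenario $j$, and let $t$ be $t^*$ rounded up to $\Gamma$.
Then
\begin{align*}
\int_0^{\tau}A_v^{\downarrow}&\le t\tau+\E(A_v-t)_+\\
&\le t^*\tau+\int_0^1(Z-t^*)_++2\delta=\int_0^{\tau}Z+2\delta .
\end{align*}
That is, $\sum_{i\le j}\omega_i(a^i-Pb^i)\le2\delta\one$.
For $j=m$, the same sum is at least $-\delta\one$ by \eqref{eq:mean}.
Both remaining claims now follow from the identity
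\[
(I-P)H^j=D^j+\lambda\sum_{i\le j}\omega_i(a^i-Pb^i)-2\delta\one .\qedhere
\]
\end{proof}

The following lemma is the core of the analysis.
Reflection preserves the total charge of each user up to a small error, and it only moves charge to later scenarios, where charge costs no more seeds.

\begin{lemma}\label{lm:round}
Applied to any point of $\mathcal{L}$, Lines~\ref{ln:first}--\ref{ln:last} return a set $R$ such that, for every $v$,
\begin{gather}
\lambda\Delta_v-3\delta n\le\E d_R(v)\le\lambda\Delta_v,\label{eq:value}\\
\Pr[v\in R]\le s_v\ln\frac1{1-\lambda}.\label{eq:cost}
\end{gather}
\end{lemma}
\begin{proof}
\emph{Feasibility.}
Line~\ref{ln:reflect} ensures $d^j\ge0$ and $L^j\ge H^j$ for $j\ge1$.
Also $L^0=0\ge H^0$.
If $d^j(v)>0$, the second term attains the maximum in Line~\ref{ln:reflect}.
Since $L^{j-1}\ge H^{j-1}$, we obtain
\begin{equation}\label{eq:contact}
d^j(v)>0\ \Longrightarrow\ L^j(v)=H^j(v)\ \text{ and }\ h^j(v)\le\lambda b^j_v .
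\end{equation}
At all other users, $h^j(v)=(Ph^j)(v)$.
By induction in topological order, $h^j\le\lambda\one<\one$.
So Lemma~\ref{lm:indep} applies to every scenario.

\emph{Charges.}
Let $C^j=\sum_{i\le j}\omega_id^i=(I-P)L^j$, so that $\E d_R=C^m$.
We claim that
\begin{equation}\label{eq:delay}
C^j\le D^j\qquad(0\le j\le m).
\end{equation}
This holds for $j=0$.
If $d^j(v)=0$, then $C^j(v)=C^{j-1}(v)\le D^{j-1}(v)\le D^j(v)$ by induction.
If $d^j(v)>0$, then \eqref{eq:contact}, $L^j\ge H^j$, and Lemma~\ref{lm:prefix} give
\[
C^j(v)=H^j(v)-(PL^j)(v)\le\big((I-P)H^j\big)(v)\le D^j(v).
\]
This proves \eqref{eq:delay}, and with it the upper bound in \eqref{eq:value}.
For the lower bound, note that $T\ge I$ entrywise and $D^m-C^m\ge0$.
Hence
\begin{align*}
D^m-C^m&\le T(D^m-C^m)=TD^m-L^m\\
&\le TD^m-H^m\le3\delta\,T\one\le3\delta n\one .
\end{align*}

\emph{Seeds.}
Fix $v$, and write $Y_i=1-\lambda b^i_v$ and $Q_i=1-\lambda a^i_v$.
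Then $0<Y_i\le Q_i$, and $Q_i$ is nondecreasing in $i$.
By Lemma~\ref{lm:indep} and \eqref{eq:contact}, scenario $i$ seeds $v$ with probability at most
\[
\ln\frac{Y_i+d^i(v)}{Y_i}\le\ln\frac{Q_i}{Y_i}+\frac{d^i(v)-(Q_i-Y_i)}{Q_i},
\]
where we used the tangent to the logarithm at $Q_i$.
Multiply by $\omega_i$ and sum over $i$.
Since $Q_i-Y_i=\lambda(b^i_v-a^i_v)$, summation by parts turns the sum of the last terms into
\[
\sum_{j=1}^m\big(C^j(v)-D^j(v)\big)\Big(\frac1{Q_j}-\frac1{Q_{j+1}}\Big),
\]
where $1/Q_{m+1}$ is read as $0$.
This is nonpositive by \eqref{eq:delay}.
The sum of the first terms depends only on the separate distributions of $A_v$ and $B_v$, which sorting did not change.
Therefore
\begin{align*}
\Pr[v\in R]&\le\E\ln(1-\lambda A_v)-\E\ln(1-\lambda B_v)\\
&=\sum_ax_v(a)\ln\frac{1-\lambda a}{1-\lambda}\le s_v\ln\frac1{1-\lambda}.\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{thm:expected}
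Consider LT on an acyclic network with arbitrary opinions, and let $0<\varepsilon<1/2$.
\begin{enumerate}
\item[(a)] For any fixed $\beta>0$, Algorithm~\ref{alg:reflect} returns $R$ with
\[
\E|R|\le\beta k,\qquad \E F(R)\ge(1-e^{-\beta}-\varepsilon)\,\LOT .
\]
\item[(b)] Given prices $p_v\ge0$ and no budget, write $p(S)=\sum_{v\in S}p_v$. A deterministic algorithm returns $R$ such that, for all $S\subseteq V$,
\[
F(R)-p(R)\ge(1-1/e-\varepsilon)F(S)-p(S).
\]
\end{enumerate}
Both algorithms run in time polynomial in the input size and $1/\varepsilon$.
\end{theorem}
\begin{proof}
(a) Since $\lambda\le1-e^{-\beta}$, summing \eqref{eq:cost} gives $\E|R|\le\beta k$.
By \eqref{eq:value}, $\E d_R$ vanishes outside $U$, and
\[
\E F(R)=c^{\top}\E d_R\ge\lambda\,c^{\top}\Delta-3\delta n\sum_{v\in U}c_v .
\]
We have $c_v=F(\{v\})\le\LOT$, and $c^{\top}\Delta\ge\LOT$ by Lemma~\ref{lm:relax}.
Thus $\E F(R)\ge(\lambda-\varepsilon/2)\LOT$.

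(b) Let $S$ maximize the right-hand side.
By Lemma~\ref{lm:charge}(b) we may take $S\subseteq U$.
We may also assume $S\ne\emptyset$, by including the empty set among our candidates.
Let $v\in S$ have the largest $c_v$.
Then $F(S)\ge c_v$, since otherwise $\{v\}$ would be better than $S$.
The algorithm tries every choice of $v$.
It replaces $U$ by $\{u:0<c_u\le c_v\}$, sets $\beta=1$, and maximizes $\lambda c^{\top}\Delta-p^{\top}s$ over $\mathcal{L}$.
By Lemmas~\ref{lm:relax} and~\ref{lm:round}, rounding gives
\[
\E[F(R)-p(R)]\ge\lambda F(S)-p(S)-3\delta n^2c_v ,
\]
which is at least the required value.
For any independent seeding probabilities, \eqref{eq:rec} computes the expectation exactly.
So we can take the best scenario and fix its users one at a time by conditional expectations.

As for the running time, $|\Gamma|=O(n^2/\varepsilon)$, and the program has $O((n+|E|)|\Gamma|^2)$ variables and constraints.
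Reflection takes $O(m(n+|E|))$ arithmetic operations.
Let $q$ be a common denominator of the weights and $q'$ a common denominator of the targets.
If $v$ is the $i$-th user in topological order, then by induction $q'q^{i}$ is a common denominator of all the numbers $\omega_jh^j(v)$.
So all numbers have polynomial length.
\end{proof}

\subsection{Seed Selection with a Hard Budget}
\label{subsec:hard}

Algorithm~\ref{alg:reflect} may use very different numbers of seeds in different scenarios.
We now require $|R|\le K$ in every outcome.
This subsection uses only \eqref{eq:h} and termination of the walk, so it also covers the voter model.
We need one subroutine.

\begin{lemma}\label{lm:subset}
For any $W\subseteq V$, a subset of $W$ maximizing $F$ can be found in polynomial time.
\end{lemma}
\begin{proof}
Maximize $c^{\top}d$ over vectors $d\ge0$ supported on $W$ with $Td\le\one$.
Every $d_S$ with $S\subseteq W$ is feasible.
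It suffices to write an optimal $d$ as a convex combination of at most $n+1$ such vectors and return the best of the corresponding sets.

Suppose $d\ge0$ has nonempty support $S$ and $Td\le r\one$.
Let $t$ be the largest number with $d'=d-td_S\ge0$, which is finite because $d_S\ne0$.
Then $d'$ has smaller support than $d$.
On $S$ we have $0\le Td'=Td-t\one\le(r-t)\one$.
Outside $S$ we have $Td'=PTd'$.
So the value of $Td'$ there is the expectation of its value at the walk's first visit to $S$, counted as $0$ if there is no visit.
Hence $Td'\le(r-t)\one$ everywhere.
Starting from $r=1$, at most $n$ such steps reduce $d$ to zero, with coefficients summing to at most $1$.
The remaining weight goes to the empty set.
\end{proof}

The algorithm has three steps.
\begin{enumerate}
\item Maximize $c^{\top}d$ subject to $d\ge0$, $Td\le\one$, and $\sum_vT_{vv}d(v)\le k$.
\item Make $K$ independent draws. Each draw is $v$ with probability $\pi_v=T_{vv}d(v)/k$, and is blank with the remaining probability.
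\item Return the best subset $R$ of the users drawn, using Lemma~\ref{lm:subset}.
\end{enumerate}

\begin{theorem}\label{thm:hard}
Consider LT on an acyclic network, or the voter model with a terminating reverse walk.
For any integer $K\ge1$, this algorithm runs in time polynomial in the input size and $K$, always has $|R|\le K$, and satisfies
\[
\E F(R)\ge\frac{K}{K+k}\,\LOT\ge\frac{K}{K+k}\,\OPT .
\]
\end{theorem}
\begin{proof}
If $\E|S|\le k$, then $\E d_S$ is feasible in Step 1 by Lemma~\ref{lm:charge}(a),(c).
So $c^{\top}d\ge\LOT$.
Put $\lambda=K/(K+k)$.

For $z$ in the box $\prod_v[0,\pi_v]$, let $S(z)$ be the set obtained from $K$ independent draws with probabilities $z$.
Rejecting some of the algorithm's draws at random produces a copy of $S(z)$.
Hence $\E F(R)\ge c^{\top}\phi(z)$, where $\phi(z)=\E d_{S(z)}$.
We show that $\phi(z)=\lambda d$ for some $z$.
The algorithm does not need to find this $z$.

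Consider the map sending $z$ to the projection of $z+\lambda d-\phi(z)$ onto the box.
It is continuous, so Brouwer's theorem gives a fixed point $z$.
If $\phi_v(z)>\lambda d(v)$, then $z_v=0$ and so $\phi_v(z)=0$, a contradiction.
Thus $\phi(z)\le\lambda d$, and $\E h_{S(z)}=T\phi(z)\le\lambda\one$.

Suppose $\phi_v(z)<\lambda d(v)$.
Then $z_v=\pi_v$.
Let $S'$ be the set formed by the first $K-1$ draws.
Counting only the outcomes in which $v$ is drawn exactly once,
\begin{align*}
\phi_v(z)&\ge K\pi_v\,\E\big[\one[v\notin S']\,d_{S'\cup\{v\}}(v)\big]\\
&\ge\frac{K\pi_v}{T_{vv}}\,\E[1-h_{S'}(v)]\ge\frac Kk(1-\lambda)\,d(v)=\lambda d(v).
\end{align*}
The second inequality uses Lemma~\ref{lm:charge}(c), together with $h_{S'}(v)=1$ when $v\in S'$.
The third uses $S'\subseteq S(z)$.
This contradiction proves $\phi(z)=\lambda d$.
\end{proof}

\section{Optimality with a Hard Budget}
\label{sec:lower}

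We now show that the gap between Theorems~\ref{thm:expected} and~\ref{thm:hard} is unavoidable under SSEH.
Section~\ref{subsec:setup} builds the instances and Section~\ref{subsec:result} analyzes them.

\subsection{Setup}
\label{subsec:setup}

\noindent\textbf{Hypothesis:}
Let $W$ be the normalized adjacency matrix of a regular graph on $[N]$, and write $\langle f,g\rangle=\frac1N\sum_uf(u)g(u)$.
SSEH~\cite{RS} states that for every $\eta>0$ there is $\rho>0$ for which it is NP-hard to distinguish the following cases.
\begin{itemize}
\item \emph{Yes:} some $X$ of size $\rho N$ has $\langle\one_X,W\one_X\rangle\ge(1-\eta)\rho$.
\item \emph{No:} every $X$ of size $\rho N$ has $\langle\one_X,W\one_X\rangle\le\eta\rho$.
\end{itemize}
In the No case the bound also holds for smaller sets, by enlarging them.
We may assume that $\rho N$ is a large integer.
We may also assume $\rho\le2\eta$, since otherwise a random $X$ shows that there are no large No instances.

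\smallskip\noindent\textbf{Instances:}
Fix an integer $\beta\ge1$ and a rational $\gamma\in(0,1)$.
Set $\eta=\gamma^3/(512\beta^2)$, $r=\lceil\gamma/\rho\rceil$, and $M=N^r$.
The network has three kinds of users.
\begin{itemize}
\item Each tuple $t\in[N]^r$ is a neutral user with no in-neighbors.
\item Each tuple has $(1-\beta\rho)N$ negative followers.
\item Each vertex $u\in[N]$ has $M$ positive copies. The edge from $t$ to a copy of $u$ has weight $\sum_{i=1}^rW_{ut_i}/(rN^{r-1})$.
\end{itemize}
The weights entering a copy sum to $1$.
The budget is $k=\rho NM+M$.

\subsection{The Lower Bound}
\label{subsec:result}

\begin{theorem}\label{thm:lower}
Assume SSEH, and fix $\varepsilon>0$ and an integer $\beta\ge1$.
It is NP-hard to find $R$ with $|R|\le\beta k$ and $F(R)\ge(\frac{\beta}{\beta+1}+\varepsilon)\OPT$.
This holds for LT, and for the voter model, even on networks with no directed walk of length two.
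\end{theorem}
\begin{proof}
The edges from a tuple to the copies have total weight $N$.
So $c$ equals $\beta\rho N$ on tuples, $1$ on copies, and $-1$ on followers.
By Lemma~\ref{lm:charge}(b) we need only consider sets $S$ without followers.

Let $B$ be the set of unseeded tuples and $\mu=|B|/M$.
Let $f(u)$ be the fraction of the copies of $u$ that are seeded.
Put $g=Wf$ and $\bar g(t)=\frac1r\sum_ig(t_i)$.
A seeded tuple has charge $1$, and the charge of a seeded copy is the weight it receives from $B$.
Lemma~\ref{lm:charge}(a) therefore gives, for a uniformly random tuple $t$,
\begin{equation}\label{eq:sse}
\frac{F(S)}{\rho NM}=\beta(1-\mu)+\frac1\rho\,\E_t\big[\one_B(t)\,\bar g(t)\big].
\end{equation}

\emph{Yes case.}
Take $f=\one_X$, and let $B$ consist of the tuples with a coordinate in $X$.
This uses at most $k$ seeds, and $\mu\le r\rho\le2\gamma$.
For each $i$ we have $\E_t[\one_B(t)g(t_i)]\ge\langle\one_X,W\one_X\rangle$.
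So \eqref{eq:sse} is at least $\beta+1-(2\beta+1)\gamma$.

\emph{No case.}
Let $|S|\le\beta k$.
For large $N$,
\[
\E g=\E f\le\frac{\beta k}{NM}\le(\beta+\gamma)\rho\le2\beta\rho .
\]
Put $\varphi=(f+g)/(16\beta)$, so that $\E\varphi\le\rho/4$.
Include each vertex $u$ in a set $X$ independently with probability $\varphi(u)$.
Given that any two specified vertices lie in $X$, Markov's inequality shows that $|X|\le\rho N/2+2\le\rho N$ with probability at least $1/2$.
Hence
\[
\tfrac12\langle\varphi,W\varphi\rangle\le\E\big[\langle\one_X,W\one_X\rangle\,\one[|X|\le\rho N]\big]\le\eta\rho .
\]
It follows that
\[
\E g^2=\langle g,Wf\rangle\le256\beta^2\langle\varphi,W\varphi\rangle\le\gamma^3\rho .
\]
The coordinates of $t$ are independent, so $\bar g$ has variance at most $\gamma^3\rho/r\le\gamma^2\rho^2$.
By the Cauchy--Schwarz inequality,
\[
\E_t[\one_B\,\bar g]\le\mu\,\E g+\gamma\rho\le\mu(\beta+\gamma)\rho+\gamma\rho .
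\]
So \eqref{eq:sse} is at most $\beta+2\gamma$.

The ratio of the two bounds tends to $\beta/(\beta+1)$ as $\gamma\to0$.
The network has polynomial size and $F$ can be evaluated exactly.
Hence a better ratio would distinguish the two cases.
\end{proof}

\section{Conclusion}

In this paper, we showed that OIM has constant approximation ratios under the LT model on acyclic networks, although its objective is signed and non-submodular.
With an expected budget or with seed prices, the classical factor $1-1/e-\varepsilon$ survives arbitrary negative opinions.
With a hard budget, the best ratio is $1/2$ under SSEH.
We have not shown that $1-1/e$ is optimal, and the linear program behind it is too large for direct use on large networks.
Natural next steps are a scalable version of the reflection algorithm and its extension to voter dynamics with cycles.

\end{document}
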